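\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Price of a Data-Driven Control Group:\\
Minimax Difference-in-Differences with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Hoderlein and Sasaki (2023) identify a nonlinear time trend
from repeated cross-sections by using, as a control group, a point where the
treatment distributions cross. We determine how accurately the trend and the
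average effect of the treatment change can be estimated from two samples of
size $n$. Outcomes are bounded, with conditional densities bounded below, and
their distribution is Lipschitz in the treatment. Selection into treatment
need only be continuous. For every pair of crossing treatment distributions
whose quantile functions are Lipschitz at central ranks and separated at
extreme ranks, we give the minimax risk up to constants, and an estimator that
attains it without a bandwidth. At a single transversal crossing, the rate is
$n^{-1/4}$. It would be $n^{-1/3}$ if the crossing point were known, although
this point is root-$n$ estimable. When selection is H\"older of order
$\alpha\le 1$, the gap is present exactly when $\alpha<1/2$. In that range, and
with an additive trend, we also find the exact asymptotic minimax mean squared
error among all estimators. In one example, a quarter of the population is
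unaffected by the treatment change, yet estimating the treatment distributions
slows the rate from $n^{-1/2}$ to $n^{-1/4}(\log n)^{-2}$.

\bigskip\noindent
\textbf{Keywords:} difference-in-differences, continuous treatment, repeated
cross-sections, minimax lower bound, estimated ranks, bounded normal mean.
\end{abstract}

\section{Introduction}

Much of the appeal of difference-in-differences (DID) is that selection does
not have to be modeled. Groups may differ arbitrarily, because each group is
compared with itself at another date. D'Haultf\oe uille, Hoderlein and Sasaki
(2023, DHS hereafter), building on Athey and Imbens (2006), carry this logic
over to continuous treatments and repeated cross-sections. Their groups are the
ranks in the distribution of the treatment. At a rank where the cumulative
distribution functions (cdfs) of the two periods cross, the treatment has not
changed, and any change in outcomes reveals the time trend.

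\medskip
In this design, neither the ranks nor the control group are observed. Both can
be estimated at the root-$n$ rate. DHS show that this first step is negligible
when the conditional cdf of the outcome has two derivatives in the treatment,
and they obtain rates arbitrarily close to $n^{-2/5}$. However, that condition
restricts selection as well as the causal response. Their identification
result only needs selection to be continuous.

\medskip
In this paper, we ask what the best procedure can achieve when the causal
response is Lipschitz and selection is left free. We maintain the DHS
conditions that outcomes are bounded and have densities bounded below. Let
$d(v)$ be the change in the treatment at rank $v$. If the treatment quantile
functions are Lipschitz at central ranks and separated at extreme ranks, the
minimax error for the trend and for the average effect is of order
\begin{equation}\label{eq:intro}
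\inf_{I}\left\{\frac1{|I|}\int_I|d(v)|\,dv+\frac{1}{\sqrt n\,|I|}\right\},
\end{equation}
where $I$ runs over intervals of central ranks. This holds design by design,
whatever the shape of the crossing set. One estimator attains the bound for all
these designs, and comes with confidence intervals whose length has the optimal
order.

\medskip
The usual trade-off between bias and variance would put $(n|I|)^{-1/2}$ in the
second term of \eqref{eq:intro}. The larger term arises because the sample ranks
of the two periods are misaligned by about $n^{-1/2}$. If selection moves
outcomes by a fixed amount across $I$, the misalignment looks like a time trend
of size $1/(\sqrt n|I|)$. We show that no estimator can tell the two apart. The
models in our lower bound have exactly the same conditional distributions of
the outcome given the treatment, so even knowing these distributions would not
help.

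\medskip
Three consequences follow. First, at a single transversal crossing the best
rate is $n^{-1/4}$, even for an effect averaged over the whole population.
Second, root-$n$ estimation is possible if and only if the crossing set
contains an interval. Third, a large control group may be of almost no use. We
construct a design in which a quarter of the population keeps its treatment.
The rate is $n^{-1/2}$ when the treatment distributions are known, and
$n^{-1/4}(\log n)^{-2}$ when they are not.

\medskip
We then study a single transversal crossing in more detail. If selection is
H\"older of order $\alpha\in[0,1]$, the minimax rate is
$n^{-1/\max(3,4-2\alpha)}$. If the crossing point is known, for instance from a
tax schedule, the rate is $n^{-1/3}$ for every such $\alpha$. Thus, below half
a derivative, the knowledge of one root-$n$ estimable number improves a
nonparametric rate. In this regime, with an additive trend, we also compute the
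exact asymptotic minimax risk.

\medskip
We know of no earlier lower bound for the DHS model. The closest results
concern panels, where time effects are learned from units whose treatment
barely moves; see Graham and Powell (2012), Sasaki and Ura (2021), de
Chaisemartin, D'Haultf\oe uille and Vazquez-Bare (2024) and, for a nonlinear
trend, Chen (2026). In a panel each unit is matched with itself, so the
misalignment that drives our results is absent.

\medskip
Section 2 presents the model and establishes \eqref{eq:intro}. Section 3 treats
smooth selection, known crossing points and the exact risk. Section 4
concludes. The appendix contains the proofs.

\section{Model and Main Results}

\subsection{Assumptions}

At period $t\in\{1,2\}$, a unit has potential outcomes
$(Y_t(x))_{x\in\mathbb R}$, treatment $X_t$ and outcome $Y_t=Y_t(X_t)$. Let
$F_t$ and $Q_t$ be the cdf and the quantile function of $X_t$, and let
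$V_t=F_t(X_t)$. We call $F=(F_1,F_2)$ the \emph{design} and put $d=Q_1-Q_2$.
The first assumption is the model of DHS.

\begin{assumption}[DHS model]\label{a:model}
(i) Each $F_t$ is continuous and has an interval as its support, and $d$ has a
zero in $(0,1)$.
(ii) $Y_t(x)=g_t(U_t(x))$, where $g_1$ is strictly increasing and $g_2$ is the
identity.
(iii) The cdf $H(u|x,v)$ of $U_t(x)$ given $V_t=v$ is the same in both periods
and is continuous in $v$. Given $V_t=v$, the variable $U_t=U_t(X_t)$ has cdf
$H(\cdot|Q_t(v),v)$.
(iv) The data are two independent i.i.d.\ samples $(Y_{it},X_{it})_{i\le n}$,
$t=1,2$.
\end{assumption}

Our targets are the time trend $\gamma=g_1^{-1}$ and
\[
\theta=E\big[Y_2(Q_1(V_2))-Y_2\big]=E[\gamma(Y_1)]-E[Y_2].
\]
This is the average effect of giving each period-2 unit the treatment that its
rank received in period 1. It is the population mean of the effects
$\Delta^{ATT}(x,q_1(x))$ that DHS identify.

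\begin{assumption}[outcomes]\label{a:out}
$U_t(x)\in[0,1]$, and $g_1$ maps $[0,1]$ onto itself. For given constants
$c_1\in(0,1)$ and $L>0$, each $H(\cdot|x,v)$ has a density at least $c_1$ on
$[0,1]$, and $|H(u|x,v)-H(u|x',v)|\le L|x-x'|$ for all $u,x,x',v$.
\end{assumption}

DHS use similar support and density conditions for estimation. The Lipschitz
condition limits the causal effect of a small change in the treatment. The
dependence of $H$ on $v$ is what we call \emph{selection}. Assumption
\ref{a:out} puts no smoothness bound on it.

\medskip
We evaluate the risk near a fixed reference design $F$. From now on, $Q_t$ and
$d$ refer to this design, and $\wt F$, $\wt Q_t$, $\wt d$ refer to the design of
a generic model.

\begin{assumption}[reference design]\label{a:design}
$F$ satisfies Assumption \ref{a:model}(i). For given $p\in(0,1/4)$ and $K\ge1$,
both $Q_t$ are $K$-Lipschitz on $[p/2,1-p/2]$, and $|d|\ge1/K$ outside
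$[2p,1-2p]$.
\end{assumption}

The last condition keeps the control group at interior ranks, where DHS also
look for it. Let $J=[p,1-p]$. We denote by $\mathcal P_n(F)$ the set of models
that satisfy Assumptions \ref{a:model}--\ref{a:out} and
$\norm{\wt F_t-F_t}\le n^{-1/2}$ for $t=1,2$. A lower bound over
$\mathcal P_n(F)$ applies even to a researcher who is told the design up to
sampling error. Finally, let
\begin{equation}\label{eq:rn}
r_n(F)=\inf_{I\subset J}r_n(F,I),\qquad
r_n(F,I)=\frac1{|I|}\int_I|d(v)|\,dv+\frac1{\sqrt n\,|I|},
\end{equation}
where $I$ is an interval of length $|I|>0$.

\subsection{Examples}

\subsubsection{A Change in Location and Scale}

Let $X_1$ and $X_2$ be normal with different variances, as may happen in the
linear system of DHS. Then $d$ is a nonconstant affine function of the normal
quantile function. It has one zero, at which its derivative does not vanish,
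and Assumption \ref{a:design} holds for some $p$ and $K$.

\subsubsection{A Scattered Control Group}\label{sec:cantor}

Start from $[1/4,3/4]$. At stage $k\ge1$, remove from each remaining interval
its open middle part of relative length $(k+1)^{-2}$. The limit set
$\mathcal C$ has measure $\frac12\prod_{k\ge1}(1-(k+1)^{-2})=1/4$. Let
\[
Q_2(v)=v,\qquad Q_1(v)=v+\tfrac12\,\mathrm{dist}(v,\mathcal C).
\]
Both treatments have densities bounded above and below on their supports, and
Assumption \ref{a:design} holds with $p=1/16$ and $K=16$. A quarter of the
ranks receive the same treatment at both dates.

\subsection{Main Results}

\subsubsection{Step 1: Choosing the Control Group}

Sort each sample by treatment. Write $X_{(i)t}$ for the $i$th smallest
treatment and $Y_{[i]t}$ for the outcome of the same unit. For a window
$I=(j/n,k/n]\subset J$, the sample version of $r_n(F,I)$ is
\[
\wh r(I)=\frac1{k-j}\Big(\sum_{j<i\le k}|X_{(i)1}-X_{(i)2}|+\sqrt n\Big).
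\]
Let $\wh I$ minimize this criterion, and put $\wh r=\min\{1,\wh r(\wh I)\}$. Let
$\wh F_{Y_t}$ be the empirical cdf of the outcomes $Y_{[i]t}$ with
$i/n\in\wh I$. We apply the quantile-quantile transform of Athey and Imbens
(2006) to these two subsamples:
\begin{equation}\label{eq:est}
\wh\gamma=\wh F_{Y_2}^{-1}\circ\wh F_{Y_1},\qquad
\wh\theta=\frac1n\sum_{i=1}^n\big(\wh\gamma(Y_{i1})-Y_{i2}\big).
\end{equation}
Here $G^{-1}(q)=\inf\{u\in[0,1]:G(u)\ge q\}$. The estimator requires only the
trimming constant $p$. Unlike the kernel estimator of DHS, it compares equal
windows of ranks rather than equal windows of treatment values. Selection then
cancels, except near the two ends of the window.

\subsubsection{Step 2: Hiding a Trend in the Ranks}

We first describe the lower bound informally. Take a model with no trend and no
treatment effect, in which the location of the outcome is a function
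$\lambda(v)$ of the rank. Shift the period-1 ranks by
$\eps\approx n^{-1/2}$, and keep the law of the outcome given the treatment
fixed. The data cannot reliably detect this shift. In the new model, outcomes
at rank $v$ differ between periods by about $\eps\lambda'(v)$. This difference
is the sum of a trend $\delta$ and a Lipschitz treatment effect as soon as
\[
|\eps\lambda'(v)-\delta|\lesssim|d(v)|.
\]
So $\lambda$ must climb where $d$ is small, and may come back down where $d$ is
large. Integrating over an interval shows that a bounded $\lambda$ requires
$\delta\lesssim r_n(F)$. The proof shows that this necessary condition is also
sufficient.

\begin{theorem}\label{t:main}
There are positive constants $c,C,n_0$, depending only on $(p,K,L,c_1)$, such
that the following holds for all $n\ge n_0$ and all $F$ satisfying Assumption
\ref{a:design}.

(i) In every model of $\mathcal P_n(F)$,
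\[
E\big[\norm{\wh\gamma-\gamma}+|\wh\theta-\theta|+\wh r\,\big]\le C\,r_n(F).
\]
Moreover, for every $z\ge1$, both errors are at most $Cz\,\wh r$ with
probability at least $1-\exp(-z^2)$.

(ii) There are $P,\wt P\in\mathcal P_n(F)$ with the same conditional laws of
$Y_t$ given $X_t$, under which the laws of the data are within $0.36$ in total
variation. The model $P$ has design $F$, no trend and no treatment effect.
Under $\wt P$, both $|\theta|$ and $|\gamma(1/2)-1/2|$ are at least
$c\,r_n(F)$.

Consequently, the minimax values of $E|\wh\theta-\theta|$ and of
$E\norm{\wh\gamma-\gamma}$ over $\mathcal P_n(F)$ lie between $c\,r_n(F)/4$ and
$C\,r_n(F)$. A confidence interval for $\theta$ with coverage at least $3/4$ on
$\mathcal P_n(F)$ has expected length at least $c\,r_n(F)/8$ under $P$.
\end{theorem}

The constants are uniform in $F$, so the theorem also covers designs that
change with $n$. We have not tried to make them small. Evaluating
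\eqref{eq:rn} for fixed designs gives the following rates.

\begin{corollary}\label{c:rates}
Let $F$ be a fixed design satisfying Assumption \ref{a:design}.

(i) For large $n$, $n^{-1/2}\le r_n(F)\le Cn^{-1/4}$. If $d$ has a single zero
$v^*$ and $|d(v)|\asymp|v-v^*|^\kappa$ near it, with $\kappa\ge1$, then
$r_n(F)\asymp n^{-\kappa/(2\kappa+2)}$.

(ii) $r_n(F)=O(n^{-1/2})$ if and only if $d$ vanishes on an interval of
positive length.

(iii) In the design of Section \ref{sec:cantor},
$r_n(F)\asymp n^{-1/4}(\log n)^{-2}$. If this design is known exactly, $\gamma$
and $\theta$ can be estimated with risk $O(n^{-1/2})$.
\end{corollary}

By (i), a transversal crossing is the worst case. The loss in (iii) is, up to
logarithms, the largest that (i) allows. DHS point out that an interval of
crossing points should yield a parametric rate for the trend, and they use
intervals in their application. Part (ii) shows that in our class no other
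crossing set does so.

\subsection{Relationship to Other Approaches}

\subsubsection{Comparison with Panel Data Models}

In Graham and Powell (2012) and Sasaki and Ura (2021), the behavior of the
estimators is governed by the distribution of the treatment change near zero.
The analogue here is the law of $d(V_t)$, and Theorem \ref{t:main} shows that
the position of the small changes matters too. A positive mass of unaffected
ranks is not enough for a parametric rate. They must be adjacent, since each
boundary of the control group lets in a selection error.

\subsubsection{Comparison with Control Variable Methods}

The rank $V_t$ is a control variable in the sense of Imbens and Newey (2009).
Mammen, Rothe and Schienle (2012) describe how an estimated regressor affects a
local polynomial estimator, through a term that involves the slope of the
regression. The quantity $\eps\lambda'$ above is a term of this kind. Our lower
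bound shows that here it affects every estimator.

\section{Extensions}

We now focus on the case for which DHS develop their asymptotic theory.

\begin{assumption}[transversal crossing]\label{a:simple}
The function $d$ has a unique zero $v^*$. Both $Q_t$ are continuously
differentiable near $v^*$, and $s=|d'(v^*)|>0$.
\end{assumption}

We write $x^*=Q_1(v^*)=Q_2(v^*)$. In terms of the treatment densities,
$s=|1/f_1(x^*)-1/f_2(x^*)|$.

\subsection{Smooth Selection and Known Crossing Points}

For $\alpha\in[0,1]$, let $\mathcal P_n^\alpha(F)$ consist of the models in
$\mathcal P_n(F)$ such that
\[
|H(u|x,v)-H(u|x,v')|\le|v-v'|^\alpha\qquad\text{for all }u,x
\text{ and all distinct }v,v'\in J.
\]
This is no restriction when $\alpha=0$. Let $\mathcal K_n^\alpha(F)$ be the
subset on which $\wt F_1(x^*)=\wt F_2(x^*)$. It describes a researcher who knows
the crossing point.

\begin{theorem}\label{t:smooth}
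Let Assumptions \ref{a:design}--\ref{a:simple} hold and let $\alpha\in[0,1]$.
The minimax values of $E|\wh\theta-\theta|$ and of $E\norm{\wh\gamma-\gamma}$
are of exact order
\[
n^{-1/\max(3,\,4-2\alpha)}\ \text{ over }\mathcal P^\alpha_n(F),
\qquad\qquad n^{-1/3}\ \text{ over }\mathcal K^\alpha_n(F).
\]
The second rate is unchanged if the whole design is known.
\end{theorem}

A known crossing point lets us count observations from $x^*$ in each sample,
which aligns the two sets of ranks. DHS suggest using a crossing point derived
from the policy rule as a specification check. By Theorem \ref{t:smooth}, this
information also improves the attainable rate when $\alpha<1/2$, and does so as
much as full knowledge of the design.

\subsection{The Exact Risk with an Additive Trend}

When $\alpha<1/2$, the misalignment of the ranks dominates all other noise, and
the risk can be computed exactly. We do so for a scalar trend, replacing
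Assumption \ref{a:out} by the following condition.

\begin{assumption}[additive trend]\label{a:add}
$g_1(u)=u+\delta$. For given $L,M>0$ and $\overline Y\ge2M$, we have
$|Y_t(x)|\le\overline Y$, the function $m(x,v)=E[U_t(x)|V_t=v]$ is
$L$-Lipschitz in $x$, and $|m(x,v)-m(x,v')|\le M|v-v'|^\alpha$ for all $x$ and
all distinct $v,v'\in J$.
\end{assumption}

Let $\mathcal A_n^\alpha(F)$ be the set of models that satisfy Assumptions
\ref{a:model} and \ref{a:add} and $\norm{\wt F_t-F_t}\le n^{-1/3}$. The radius is
now larger than the sampling error, so that it does not enter the constant.
Define
\begin{equation}\label{eq:omega}
\omega(\eps)=\min_{\ell>0}\Big\{\frac{Ls\,\ell}4+M\eps\,\ell^{\alpha-1}\Big\}
=\omega(1)\,\eps^{1/(2-\alpha)},\qquad \sigma^2=2v^*(1-v^*).
\end{equation}
Let $\rho(a)$ be the minimax mean squared error for the mean $\vartheta$ of one
$\mathcal N(\vartheta,1)$ observation, given that $|\vartheta|\le a$. Put
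\[
\xi_\alpha=\sup_{a>0}\ a^{-2(1-\alpha)/(2-\alpha)}\rho(a).
\]
This is finite, because linear estimators give $\rho(a)\le a^2/(1+a^2)$.

\begin{theorem}\label{t:exact}
Let Assumptions \ref{a:design}--\ref{a:simple} hold and let
$\alpha\in[0,1/2)$. With the infimum taken over all estimators,
\[
\inf_{\wh\delta}\ \sup_{\mathcal A_n^\alpha(F)}E(\wh\delta-\delta)^2
=(1+o(1))\ \xi_\alpha\ \omega\big(\sigma/\sqrt n\big)^2 .
\]
The same holds for $\theta$. For $\alpha=0$, the right-hand side is
\[
(1+o(1))\ \xi_0\,LM\,\Big|\frac1{f_1(x^*)}-\frac1{f_2(x^*)}\Big|\,
\sqrt{\frac{2v^*(1-v^*)}{n}} .
\]
\end{theorem}

The conditional variance of the outcome does not appear. We have
$\xi_0\le1/2$, and a numerical evaluation of the Bayes risk for the uniform
prior on $\{-0.8,0.8\}$ gives a lower bound of about $0.467$. Unlike
\eqref{eq:est}, the estimator behind Theorem \ref{t:exact} uses the constants
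$(L,M,\alpha,s,v^*)$.

\medskip
Constants of the form $\xi_\alpha$ come from the method of hardest
one-dimensional subproblems of Donoho and Liu (1991) and Donoho (1994). In
their Gaussian problems, the method gives the risk of the best affine estimator
and determines the minimax risk within a factor $1.25$. Here the bound from the
subproblem is attained, because the data reveal which subproblem is relevant.
Our estimator corrects a narrow-window estimate by applying a bounded normal
mean rule to its difference from a wide-window estimate. Armstrong, Kline and
Sun (2025) combine two estimators in this way. We choose the wide window from
the estimated steepness of selection.

\section{Conclusion}

When selection is left free, the data-driven control group of DHS has a cost
that changes the rate of convergence. Under our assumptions, the best interval
of nearly unaffected ranks determines the attainable accuracy, and a simple rule
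finds such an interval. At a transversal crossing, either half a derivative of
selection or outside knowledge of the crossing point removes the cost. Our
results concern two periods, the time trend and the population average effect.
We have not studied effects at a given treatment level, or responses smoother
than Lipschitz.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T., P. Kline and L. Sun (2025). Adapting to misspecification.
\emph{Econometrica} 93.
\item Athey, S. and G. Imbens (2006). Identification and inference in nonlinear
difference-in-differences models. \emph{Econometrica} 74.
\item Casella, G. and W. Strawderman (1981). Estimating a bounded normal mean.
\emph{Annals of Statistics} 9.
\item de Chaisemartin, C., X. D'Haultf\oe uille and G. Vazquez-Bare (2024).
Difference-in-difference estimators with continuous treatments and no stayers.
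\emph{AEA Papers and Proceedings} 114.
\item Chen, Z. (2026). Changes-in-changes with a continuous treatment.
arXiv:2612.32154.
\item D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric
difference-in-differences in repeated cross-sections with continuous
treatments. \emph{Journal of Econometrics} 234. arXiv:2104.14458.
\item Donoho, D. (1994). Statistical estimation and optimal recovery.
\emph{Annals of Statistics} 22.
\item Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, III.
\emph{Annals of Statistics} 19.
\item Graham, B. and J. Powell (2012). Identification and estimation of average
partial effects in ``irregular'' correlated random coefficient panel data
models. \emph{Econometrica} 80.
\item Imbens, G. and W. Newey (2009). Identification and estimation of
triangular simultaneous equations models without additivity.
\emph{Econometrica} 77.
\item Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector
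chance variables and a law of the iterated logarithm. \emph{Pacific Journal of
Mathematics} 11.
\item Lindley, D. (1952). The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society} 48.
\item Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with
nonparametrically generated covariates. \emph{Annals of Statistics} 40.
\item Sasaki, Y. and T. Ura (2021). Slow movers in panel data. arXiv:2110.12041.
\item Stute, W. (1984). Asymptotic normality of nearest neighbor regression
function estimates. \emph{Annals of Statistics} 12.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item Yang, S.-S. (1981). Linear functions of concomitants of order statistics
with application to nonparametric estimation of a regression function.
\emph{Journal of the American Statistical Association} 76.
\end{list}}

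\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs}

The constants $c,C$ may change from line to line, and $n$ is taken large. In
the proof of Theorem \ref{t:main}, the constants and the threshold for $n$
depend only on $(p,K,L,c_1)$. Elsewhere they may depend on $F$ and on the other
fixed quantities, but not on the model within the class considered.

\subsection{Preliminary Lemmas}

Let $C_t(u,v)=P(U_t\le u,V_t\le v)$, let $\wh C_t$ be its empirical
counterpart, and put $\Delta=\max_t\norm{\wh C_t-C_t}$. By Kiefer (1961), there
is a universal $C$ such that
\begin{equation}\label{eq:kiefer}
P(\sqrt n\,\Delta>z)\le C\exp(-z^2)\qquad\text{for all }z>0.
\end{equation}
The univariate version is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality.

\begin{lemma}[Quantile-quantile transform]\label{l:qq}
Let Assumptions \ref{a:model}--\ref{a:out} hold. Compute \eqref{eq:est} from any
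two nonempty subsamples, and let $\wh G_t$ be the empirical cdf of the $U_{it}$
in subsample $t$. For any cdf $G$ on $[0,1]$ with density at least $c_1$,
\[
\norm{\wh\gamma-\gamma}\le c_1^{-1}\big(\norm{\wh G_1-G}+\norm{\wh G_2-G}\big),
\qquad|\wh\theta-\theta|\le\norm{\wh\gamma-\gamma}+2\Delta .
\]
\end{lemma}

\begin{proof}
Call the first bound $b$. We have $\wh\gamma(g_1(u))=\wh G_2^{-1}(\wh G_1(u))$.
For $u,u'\in[0,1]$, $u'\ge u+b$ implies $\wh G_2(u')\ge\wh G_1(u)$, and $u'<u-b$
implies $\wh G_2(u')<\wh G_1(u)$. Hence $|\wh\gamma(g_1(u))-u|\le b$. The second
bound holds because the sample mean of the $U_{it}$ is within $\Delta$ of
$E[U_t]$.
\end{proof}

\begin{lemma}[Models with the same conditional laws]\label{l:equiv}
Let $\tau_1,\tau_2$ be increasing bijections of $[0,1]$ and let
$\wt Q_t=Q_t\circ\tau_t$. Let $\lambda$ be continuous on $[0,1]$, let
$\delta\in\mathbb R$, and suppose that
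$e=\lambda\circ\tau_1-\lambda\circ\tau_2-\delta$ satisfies $|e|\le L'|\wt d|$.
Define
\[
m(x,v)=\lambda(\tau_2(v))+R(x,v),\qquad
R(x,v)=\mathrm{median}\big\{-L'|x-\wt Q_2(v)|,\ e(v),\ L'|x-\wt Q_2(v)|\big\}.
\]
Then $m$ is continuous and $L'$-Lipschitz in $x$. If $X_t=\wt Q_t(V_t)$, then
\begin{equation}\label{eq:same}
\delta\ind{t=1}+m(X_t,V_t)=\lambda(F_t(X_t)),\qquad t=1,2.
\end{equation}
Moreover, $\norm{\wt F_t-F_t}\le\sup_v|\tau_t(v)-v|$.
\end{lemma}

\begin{proof}
The median of three numbers is $1$-Lipschitz for the maximum norm. We have
$R(\wt Q_2(v),v)=0$, $R(\wt Q_1(v),v)=e(v)$ and $F_t(X_t)=\tau_t(V_t)$, which
gives \eqref{eq:same}. Finally, $\wt F_t=\tau_t^{-1}\circ F_t$.
\end{proof}

We turn a design, a continuous function $m$ and a number $\delta$ into a
\emph{logistic model} as follows. Let $\Lambda$ be the logistic cdf, and let
$\nu_t\sim\Lambda$ be independent of $V_t$. Put
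\[
U_t(x)=\Lambda(m(x,V_t)+\nu_t),\qquad g_1(u)=\Lambda(\Lambda^{-1}(u)+\delta).
\]
Then $Y_t=\Lambda(\delta\ind{t=1}+m(X_t,V_t)+\nu_t)$ and
$H(u|x,v)=\Lambda(\Lambda^{-1}(u)-m(x,v))$. This cdf is $1/4$-Lipschitz in the
value of $m$, and its density is at least $\exp(-|m|)$. So Assumptions
\ref{a:model}--\ref{a:out} hold if the design satisfies Assumption
\ref{a:model}(i), and if $\norm m$ and the Lipschitz constant of $m$ in $x$ are
small enough. With $\Gamma(a)=E[\Lambda(a+\nu_t)]$, whose derivative is positive
and continuous,
\begin{equation}\label{eq:theta}
\gamma(1/2)=\Lambda(-\delta),\qquad
\theta=\int_0^1\big[\Gamma(m(\wt Q_1(v),v))-\Gamma(m(\wt Q_2(v),v))\big]dv.
\end{equation}

We also use Le Cam's two-point bound. If a parameter differs by $b$ between two
laws at total variation distance $\mathrm{TV}$, every estimator has mean
absolute error at least $b(1-\mathrm{TV})/2$ under one of them. Pinsker's
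inequality gives $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, where KL is the
Kullback--Leibler divergence.

\subsection{Theorem \ref{t:main}}

Write $r_n=r_n(F)$. Both $Q_t$ are increasing, so $d$ is $K$-Lipschitz on
$[p/2,1-p/2]$. Taking an interval of length $n^{-1/4}$ around a zero of $d$
gives
\begin{equation}\label{eq:range}
n^{-1/2}\le r_n\le Cn^{-1/4}.
\end{equation}

\paragraph{Part (i).}
We have $|V_{(k)t}-k/n|\le\Delta$, and $C_t$ is $1$-Lipschitz in $v$. Hence
$n^{-1}\sum_{i\le k}\ind{U_{[i]t}\le u}=\wh C_t(u,V_{(k)t})$ is within $2\Delta$
of $C_t(u,k/n)$. It follows that, for all windows $I$ at once, the empirical
cdf of the $U_{[i]t}$ with $i/n\in I$ is uniformly within $4\Delta/|I|$ of
\[
G_{tI}=\frac1{|I|}\int_IH(\cdot|\wt Q_t(v),v)\,dv .
\]
Also $\norm{G_{1I}-G_{2I}}\le L|I|^{-1}\int_I|\wt d|$. Lemma \ref{l:qq} with
$G=G_{2\wh I}$ yields
\begin{equation}\label{eq:err}
c_1\norm{\wh\gamma-\gamma}\le\frac L{|\wh I|}\int_{\wh I}|\wt d|
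+\frac{8\Delta}{|\wh I|}.
\end{equation}

Let $Z=2+\sqrt n\Delta$, and suppose first that $Z\le p\sqrt n/2$. For
$v\in((i-1)/n,i/n]\subset J$, we have $|F_t(X_{(i)t})-v|\le Z/\sqrt n$.
Therefore
\begin{equation}\label{eq:quant}
|X_{(i)t}-Q_t(v)|\le KZ/\sqrt n .
\end{equation}
In the same way, $|\wt Q_t-Q_t|\le K/\sqrt n$ on $J$. Every window thus
satisfies
\[
|\wh r(I)-r_n(F,I)|\le\frac{2KZ}{\sqrt n},\qquad
\frac1{|I|}\int_I|\wt d|\le\wh r(I)+\frac{4KZ}{\sqrt n},\qquad
\frac\Delta{|I|}\le Z\,\wh r(I).
\]
Since $\wh r(I)\ge n^{-1/2}$, \eqref{eq:err} and Lemma \ref{l:qq} bound both
errors by $CZ\,\wh r(\wh I)$. They are also at most $2$, so they are at most
$CZ\,\wh r$.

Next, take an interval $I\subset J$ with $r_n(F,I)\le2r_n$. By
\eqref{eq:range}, $|I|\ge cn^{-1/4}$. So $I$ contains a window $I'$ with
$|I'|\ge|I|/2$, and $r_n(F,I')\le4r_n$. We have shown that
\begin{equation}\label{eq:pathwise}
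\norm{\wh\gamma-\gamma}+|\wh\theta-\theta|\le CZ\,\wh r,\qquad\wh r\le CZ\,r_n .
\end{equation}
If $Z>p\sqrt n/2$, then \eqref{eq:pathwise} holds as well, because its
left-hand sides are bounded and $\min(\wh r,r_n)\ge n^{-1/2}$. Part (i) follows
from \eqref{eq:pathwise} and \eqref{eq:kiefer}.

\paragraph{Part (ii).}
\emph{The design.} Let $\psi$ be continuous, equal to $1$ on $J$, equal to $0$
outside $[p/2,1-p/2]$, and linear on the two remaining intervals. Let
$c_0=\min\{p/8,1/(4K)\}$. Take $|\eps|=c_0n^{-1/2}$, with the sign of $\eps$
opposite to that of $d(p/4)$. Put $\tau_1(v)=v+\eps\psi(v)$, $\tau_2(v)=v$ and
$\wt Q_t=Q_t\circ\tau_t$. Then $|\wt d-d|\le K|\eps|$ on $(0,1)$. At a zero of
$d$, the function $\wt d$ has the sign of $\eps$, whereas $\wt d(p/4)=d(p/4)$.
So $\wt d$ has a zero, and the new design satisfies Assumption
\ref{a:model}(i).

\medskip\noindent
\emph{The selection function.} Let $L_0>0$ be a small constant, and define
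\[
\delta=\frac{L_0r_n}2,\qquad
f(u)=\big\{\delta-L_0(|d(u)|-2K|\eps|)_+\big\}\ind{u\in J},\qquad
z(v)=\max_{0\le a\le v}\int_a^vf(u)\,du .
\]
The function $z$ is the workload of a queue with net input $f$, as in Lindley
(1952). Since $2K|\eps|\le r_n/2$, every interval $I\subset J$ satisfies
\[
\int_If\le L_0\Big(|I|\,r_n-\int_I|d|\Big)\le L_0n^{-1/2},
\]
where the last step is the definition of $r_n$. Hence $0\le z\le L_0n^{-1/2}$.
For $u<u'$,
\[
z(u')=\max\Big\{z(u)+\int_u^{u'}f,\ \max_{u\le a\le u'}\int_a^{u'}f\Big\}.
\]
As $f\le\delta$ and $z\ge0$, this gives
\begin{equation}\label{eq:slope}
\int_u^{u'}f\le z(u')-z(u)\le\delta\,(u'-u).
\end{equation}
Let $\lambda=z/\eps$. It is continuous, and $|\lambda|\le L_0/c_0$.

We claim that $e=\lambda\circ\tau_1-\lambda-\delta$ satisfies
\begin{equation}\label{eq:e}
-2L_0|\wt d|\le e\le0 .
\end{equation}
The difference $\lambda(\tau_1(v))-\lambda(v)$ is $\psi(v)$ times the mean slope
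of $z$ between $v$ and $\tau_1(v)$, and it is zero if $\psi(v)=0$. Any $u\in J$
between these two points satisfies $|d(u)|\le|\wt d(v)|+2K|\eps|$, and hence
$f(u)\ge\delta-L_0|\wt d(v)|$. If $v\in[2p,1-2p]$, then $\psi(v)=1$ and the
whole segment lies in $J$. So \eqref{eq:slope} gives
$-L_0|\wt d(v)|\le e(v)\le0$. For other $v$, it gives
$-\delta-L_0|\wt d(v)|\le e(v)\le0$. For such $v$, we also have
$|\wt d(v)|\ge1/(2K)$, so $\delta\le L_0|\wt d(v)|$ by \eqref{eq:range}. This
proves \eqref{eq:e}.

\medskip\noindent
\emph{The two models.} Let $P$ be the logistic model with design $F$,
$m(x,v)=\lambda(v)$ and no trend. Let $\wt P$ be the logistic model with the new
design, trend $\delta$, and the function $m$ of Lemma \ref{l:equiv} for
$L'=2L_0$. In both, $\norm m\le CL_0$. So both belong to $\mathcal P_n(F)$ once
$L_0$ is small enough.

Under $\wt P$, \eqref{eq:theta} gives $|\gamma(1/2)-1/2|\ge c\delta$ and
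$\theta=\int[\Gamma(\lambda+e)-\Gamma(\lambda)]$. Since $e\le0$ everywhere and
$e=-\delta$ on $(0,p/2)$, we get $\theta\le-c\delta$.

By \eqref{eq:same}, the two models have the same laws of $Y_t$ given $X_t$. They
also have the same law of $X_2$. The variable $F_1(X_1)$ is uniform under $P$.
Under $\wt P$, its density is $1/(\tau_1'\circ\tau_1^{-1})$, which is within
$4|\eps|/p$ of $1$. Bounding KL by the $\chi^2$ divergence for each observation,
we obtain $\mathrm{KL}\le16n\eps^2/p^2\le1/4$ for the full data. Hence
$\mathrm{TV}\le8^{-1/2}<0.36$.

The bound on the risk follows from Le Cam's inequality. A confidence interval
with coverage $3/4$ contains both values of $\theta$ with $P$-probability at
least $1-1/4-1/4-0.36>1/8$, which gives the last claim. \qed

\subsection{Corollary \ref{c:rates}}

(i) The first claim is \eqref{eq:range}. For the second, the smallest average
of $|d|$ over intervals of length $\ell$ is of order $\ell^\kappa$. It remains
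to minimize $\ell^\kappa+1/(\sqrt n\ell)$.

\medskip\noindent
(ii) Sufficiency is immediate. If $r_n=O(n^{-1/2})$, there are intervals
$I_n\subset J$ with $|I_n|\ge c$ and $\int_{I_n}|d|\to0$. Along a subsequence,
their endpoints converge. By continuity, $d$ vanishes on the limit interval.

\medskip\noindent
(iii) The intervals that remain after stage $k$ have length
$\ell_k\asymp2^{-k}$. A gap of length $b$ contributes $b^2/8$ to $\int d$. Over
a stage-$k$ interval, $k\ge1$, we therefore have
\[
\int d=\frac18\sum_{j>k}2^{j-k-1}\frac{\ell_{j-1}^2}{(j+1)^4}
\asymp\frac{\ell_k^2}{k^4}.
\]
Let $I\subset J$ have length $\ell$. If its middle third misses $\mathcal C$,
then $\int_Id\ge c\ell^2$. Otherwise, $I$ contains a stage-$k$ interval, where
$k$ is the first index with $\ell_k\le\ell/3$. In both cases,
$\int_Id\ge c\ell^2/\log^4(2/\ell)$. If $\ell\ge n^{-1/2}$, it follows that
\[
r_n(F,I)\ge\frac{c\ell}{\log^4n}+\frac1{\sqrt n\ell}
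\ge\frac{c\,n^{-1/4}}{\log^2n}.
\]
If $\ell<n^{-1/2}$, then $r_n(F,I)\ge1$. A stage-$k$ interval with
$\ell_k\asymp n^{-1/4}\log^2n$ attains the displayed order.

If the design is known, use the observations with $F_t(X_{it})\in\mathcal C$.
Each period has at least $n/8$ of them, except with exponentially small
probability. Their $U_{it}$ have the same cdf in both periods, with density at
least $c_1$. The DKW inequality and Lemma \ref{l:qq} give the rate $n^{-1/2}$.
\qed

\subsection{Theorem \ref{t:smooth}}

We start with a family of models that also serves for Theorem \ref{t:exact}.

\begin{lemma}[A least favorable family]\label{l:family}
Let Assumptions \ref{a:design}--\ref{a:simple} hold. Fix $\alpha\in[0,1/2)$,
positive numbers $L,M,\bar a$, and $\eta\in(0,1)$. Let $\psi:[0,1]\to[0,1]$ be
smooth, compactly supported in $(0,1)$, and equal to $1$ near $v^*$. Put
$\bar\eps=\bar a/\sqrt n$. For large $n$, there is a function $\lambda$ with the
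following property. For each $|\eps|\le\bar\eps$, the design given by
$\tau_1(v)=v+\eps\psi(v)/2$ and $\tau_2(v)=v-\eps\psi(v)/2$ has a crossing
point, and there are a continuous $m_\eps$ and a number $\delta_\eps$ such
that:

(a) equation \eqref{eq:same} holds;

(b) $|m_\eps|\le M$, and $m_\eps$ satisfies the Lipschitz and H\"older
conditions of Assumption \ref{a:add};

(c) $\delta_0=0$, and
$\delta_\eps=(1-\eta)\,\omega(\bar\eps)\,\eps/\bar\eps+O(n^{-1/2})$ uniformly in
$\eps$.
\end{lemma}

\begin{proof}
Write $\bar\omega=\omega(\bar\eps)$, which tends to zero, and let
\[
\lambda(v)=\frac{1-\eta}{\bar\eps}\int_{-\infty}^v
\big(\bar\omega-Ls|u-v^*|\big)_+\,du .
\]
The support of the integrand has length $\ell_0=2\bar\omega/(Ls)$. Its integral
over an interval of length $\ell\le\ell_0$ is at most
$\ell(\bar\omega-Ls\ell/4)$, which is at most $M\bar\eps\ell^\alpha$ by
\eqref{eq:omega}. For longer intervals, the bound for $\ell_0$ applies. So
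$\lambda$ is $\alpha$-H\"older with constant $(1-\eta)M$, and
$0\le\lambda\le(1-\eta)M$.

The function $\lambda$ is constant on each side of a shrinking neighborhood of
$v^*$. Hence, for large $n$ and all $v$,
\[
D(v):=\lambda(\tau_1(v))-\lambda(\tau_2(v))=\lambda(v+\eps/2)-\lambda(v-\eps/2).
\]
Thus $D$ is $(1-\eta)Ls$-Lipschitz, and its oscillation is at most $\bar\omega$.

As $\eps\to0$, $\wt d$ tends to $d$ uniformly on $(0,1)$, and in $C^1$ near
$v^*$. So there is a fixed interval $N$ around $v^*$ such that, for large $n$,
$|\wt d'|\ge(1-\eta)s$ on $N$, $|\wt d|\ge c$ outside $N$, and $\wt d$ has a zero
$v_\eps=v^*+O(\bar\eps)$. Put $\delta_\eps=D(v_\eps)$ and $e=D-\delta_\eps$.
Then
\[
|e(v)|\le\min\{(1-\eta)Ls|v-v_\eps|,\ \bar\omega\}\le L|\wt d(v)| .
\]
Lemma \ref{l:equiv} with $L'=L$ provides $m_\eps=\lambda\circ\tau_2+R$. It gives
(a) and the Lipschitz condition in $x$.

The term $R$ is bounded by $\bar\omega$ and is $C$-Lipschitz in $v\in J$. Its
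H\"older constant on $J$ is therefore $O(\bar\omega^{1-\alpha})=o(1)$. That of
$\lambda\circ\tau_2$ is at most $(1-\eta)M(1+o(1))$. This proves (b). Finally,
$\lambda'=(1-\eta)\bar\omega/\bar\eps+O(1)$ within $O(\bar\eps)$ of $v^*$, which
proves (c).
\end{proof}

\paragraph{Lower bounds.}
First keep the design equal to $F$. Compare the logistic model with $m=0$ and
no trend to the one with trend $\delta>0$ and
$m(x,v)=-\min\{\delta,L_0|x-Q_2(v)|\}$. For a small constant $L_0$ and small
$\delta$, both belong to $\mathcal K_n^1(F)\subset\mathcal K_n^\alpha(F)$. The
period-2 data have the same law in both. In period 1, the logistic locations
differ by $(\delta-L_0|d(V_1)|)_+$, which is nonzero with probability at most
$C\delta$. Two logistic laws whose locations differ by $a$ have
$\mathrm{KL}\le a^2/4$. So $\mathrm{KL}\le Cn\delta^3$ for the full data. By
\eqref{eq:theta}, both $\theta$ and $\gamma(1/2)$ differ by at least $c\delta$.
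Taking $\delta$ to be a small multiple of $n^{-1/3}$ gives the lower bound
$cn^{-1/3}$ for all the classes in the theorem.

Now let $\alpha<1/2$. Apply Lemma \ref{l:family} with $\eta=1/2$ and with small
constants in place of $L,M,\bar a$. The logistic models for $\eps=0$ and
$\eps=\bar\eps$ belong to $\mathcal P_n^\alpha(F)$. By (a), the laws of their
data differ only through the design, so $\mathrm{KL}\le C\bar a^2\le1/4$ as in
Theorem \ref{t:main}. Changing variables in \eqref{eq:theta} gives
\[
\theta=\int_0^1\big[\Gamma(\lambda-\delta_\eps)-\Gamma(\lambda)\big]+O(n^{-1/2}).
\]
By (c), both targets differ between the two models by at least
$c\,\omega(\bar\eps)\asymp n^{-1/(4-2\alpha)}$.

\paragraph{Upper bound over $\mathcal P_n^\alpha(F)$.}
Split each sample in half. On the first halves, of size $n'$, let $\wh v$ be the
value of $i/n'\in[3p/2,1-3p/2]$ that minimizes $|X_{(i)1}-X_{(i)2}|$. Since
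$|d(v)|\ge c|v-v^*|$ on $J$, \eqref{eq:quant} and \eqref{eq:kiefer} give
$E|\wh v-v^*|\le Cn^{-1/2}$.

We now work with the second halves, and write $n$ for their size. Let
$k=\lceil n^{1-1/\max(3,4-2\alpha)}\rceil$, $\ell=k/n$ and
$j=\lfloor n\wh v\rfloor$. Compute \eqref{eq:est} from the observations with
sample ranks $j+1,\dots,j+k$. Put
\[
B=(j/n,\ j/n+\ell),\qquad B_t=(V_{(j)t},V_{(j+k+1)t}),\qquad
G=\frac1\ell\int_BH(\cdot|x^*,v)\,dv .
\]
Given $\wh v$ and $B_t$, the selected observations are, up to their order,
i.i.d.\ from the law conditional on $V_t\in B_t$. Except with probability
$o(1/n)$, the endpoints of $B_t$ are within $\ell/4$ of those of $B$. On that
event,
\begin{equation}\label{eq:window}
E\big[\norm{\wh G_t-G}\,\big|\,\wh v,B_t\big]\le
Ck^{-1/2}+C(\ell+|\wh v-v^*|)+C\ell^{\alpha}\,\frac{|B_t\triangle B|}{\ell}.
\end{equation}
The first term comes from the DKW inequality. The second is the cost of
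replacing $\wt Q_t(v)$ by $x^*$ in $H$. For the third, the uniform laws on $B_t$
and $B$ are within $|B_t\triangle B|/\ell$ in total variation, and
$H(u|x^*,\cdot)$ oscillates by at most $C\ell^\alpha$ on their union.

We have $E|B_t\triangle B|\le Cn^{-1/2}$. By Lemma \ref{l:qq}, both risks are at
most $C\{(n\ell)^{-1/2}+\ell+n^{-1/2}\ell^{\alpha-1}\}\le C\ell$.

\paragraph{Upper bound over $\mathcal K_n^\alpha(F)$.}
It suffices to treat $\alpha=0$. Let $k=\lceil n^{2/3}\rceil$ and $\ell=k/n$. In
each sample, use the $k$ observations immediately above $x^*$. Let
$\wt v=\wt F_1(x^*)=\wt F_2(x^*)$, so that $|\wt v-v^*|\le n^{-1/2}$. Put
$B=(\wt v,\wt v+\ell)$ and $B_t=(\wt v,b_t)$, where $b_t$ is the value of $V_t$
for the next observation. Outside an event of exponentially small probability,
$b_t$ exists, and $b_t-\wt v$ is the $(k+1)$th smallest of the uniform variables
$V_{it}-\wt v\pmod 1$. Hence $|B_t\triangle B|$ has mean at most $C\sqrt k/n$,
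and exceeds $\ell/4$ with probability $o(1/n)$. Inequality \eqref{eq:window}
holds with $\wt v$ in place of $\wh v$, and its last term now has mean
$O(k^{-1/2})$. Both risks are thus $O(k^{-1/2}+\ell)=O(n^{-1/3})$. \qed

\subsection{Theorem \ref{t:exact}}

The sum $\theta+\delta=E[Y_1]-E[Y_2]$ is estimated with mean squared error
$O(1/n)$ by sample means. So it suffices to treat $\delta$.

We use three standard facts on the bounded normal mean (see Casella and
Strawderman, 1981; Donoho, 1994). First, $\rho(a)\le a^2$. Second,
$\rho(ka)\le k^2\rho(a)$ for $k\ge1$, because $\rho(a)/a^2$ is the minimax risk
with bound $1$ and noise level $1/a$. Third, the minimax rule is the posterior
mean for a prior on $[-a,a]$, so it is bounded and continuous.

\paragraph{Lower bound.}
Fix $a>0$, and $\eta$ and $\psi$ as in Lemma \ref{l:family}. Let
$\sigma_\psi^{-2}=\frac12\int\psi'^2$, and apply the lemma with
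$\bar a=a\sigma_\psi$. Let $U_t(x)=m_\eps(x,V_t)+\nu_t$, with $\nu_t$ uniform on
$[-M/2,M/2]$ and independent of $V_t$, and let the trend be $\delta_\eps$. For
large $n$, all these models belong to $\mathcal A_n^\alpha(F)$.

By (a), the law of the outcomes given the treatments does not depend on $\eps$.
So the variables $F_t(X_{it})=\tau_t(V_{it})$ are sufficient. Their densities
$1/(\tau_t'\circ\tau_t^{-1})$ form smooth positive families that do not depend
on $n$. The scores at $\eps=0$ are $\mp\psi'/2$, and the Fisher information of a
pair of observations is $\sigma_\psi^{-2}$. The experiments indexed by
$\vartheta=\sqrt n\eps/\sigma_\psi\in[-a,a]$ thus converge to
$\mathcal N(\vartheta,1)$.

We may clip any estimator of $\vartheta$ to $[-a,a]$. By the asymptotic
representation theorem (van der Vaart, 1998, Chapters 7--9), along a
subsequence its limit laws are those of a randomized estimator in the normal
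experiment. Its maximal mean squared error is therefore at least
$\rho(a)-o(1)$. By (c),
$\delta_\eps=(1-\eta)\omega(\bar\eps)\vartheta/a+o(\omega(\bar\eps))$. So the
minimax risk for $\delta$ is at least $1-o(1)$ times
\[
(1-\eta)^2\,\omega(\bar\eps)^2\,\frac{\rho(a)}{a^2}
=(1-\eta)^2\,\omega(\sigma_\psi/\sqrt n)^2\,a^{-2(1-\alpha)/(2-\alpha)}\rho(a).
\]
Let $\psi$ approach the tent function with apex $(v^*,1)$ and zeros at $0$ and
$1$, so that $\int\psi'^2\to1/v^*+1/(1-v^*)$. Then $\sigma_\psi\to\sigma$.
Letting $\eta\to0$ and taking the supremum over $a$ gives the lower bound.

\paragraph{Upper bound.}
Let $h=n^{-1/(4-2\alpha)}$, so that $n^{-1/2}=h^{2-\alpha}$ and
$\omega(\sigma/\sqrt n)=h\,\omega(\sigma)$. Because $\alpha<1/2$,
\begin{equation}\label{eq:small}
n^{-1/3}+(nh)^{-1/2}+(nh^2)^{-1}=o(h).
\end{equation}
For a smooth compactly supported $w$, put $w_h(v)=h^{-1}w((v-v^*)/h)$, write
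$w_h'$ for the derivative of $w_h$, and let
\[
S_t(w)=\frac1n\sum_{i=1}^nw_h(i/n)\,Y_{[i]t}.
\]
These are the rank-based kernel statistics of Yang (1981) and Stute (1984). Let
$\mu_t(v)=E[Y_t|V_t=v]$ and $m^*(v)=m(x^*,v)$. Let $\wh E_t$ be the empirical cdf
of the $V_{it}$, and put $\zeta_t=\wh E_t(v^*)-v^*$.

\begin{lemma}[Expansion of rank-based averages]\label{l:exp}
In $L^2$, uniformly over $\mathcal A_n^\alpha(F)$,
\[
S_t(w)=\int w_h\mu_t+\zeta_t\int w_h'm^*+o(h).
\]
Moreover, $\int w_h'\mu_t=\int w_h'm^*+O(1)$.
\end{lemma}

\begin{proof}
Let $N$ be an interval of length $Ch$ around $v^*$ that contains the support of
$w_h$. On $N$, $|\wt Q_t-Q_t|\le Kn^{-1/3}$, so
$\mu_t=\delta\ind{t=1}+m^*+O(h)$. Since $\int w_h'=0$ and $\int|w_h'|=O(1/h)$,
the second claim follows.

Write $S_t(w)=n^{-1}\sum_iw_h(\wh E_t(V_{it}))Y_{it}$, and expand $w_h$ to first
order around $V_{it}$. The remainder involves only observations within $\Delta$
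of $N$, and their proportion is at most $C(h+\Delta)$. So it is bounded by
$Ch^{-3}\Delta^2(h+\Delta)$, which is $O(1/(nh^2))$ in $L^2$. The term of order
zero is $\int w_h\mu_t+O((nh)^{-1/2})$ in $L^2$. The first-order term is
\[
\frac1n\sum_iw_h'(V_{it})\,Y_{it}\,\big(\wh E_t(V_{it})-V_{it}\big).
\]
The following bounds hold in $L^4$:
\begin{gather*}
\sup_{v\in N}|\wh E_t(v)-v-\zeta_t|=O(\sqrt{h/n}),\qquad
\zeta_t=O(n^{-1/2}),\qquad
\frac1n\sum_i|w_h'(V_{it})|=O(1/h),\\
\frac1n\sum_iw_h'(V_{it})Y_{it}-\int w_h'\mu_t=O\big(h^{-1}(nh)^{-1/2}\big).
\end{gather*}
The first follows from the DKW inequality, applied conditionally on the
binomial number of points in $N$. The others are fourth-moment bounds for
i.i.d.\ sums. By the Cauchy--Schwarz inequality, the first-order term equals
$\zeta_t\int w_h'\mu_t+O((nh)^{-1/2})$ in $L^2$. We conclude with the second
claim and \eqref{eq:small}.
\end{proof}

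\noindent
\emph{Window estimators.} For a density $w$, let $T(w)=S_1(w)-S_2(w)$ and
$\wh b(w)=h^{-\alpha}S_2(w')$. Define
\[
\beta(w)=\frac1h\int w_h(\mu_1-\mu_2-\delta),\qquad
b(w)=h^{1-\alpha}\int w_h'm^*,\qquad \zeta=\sqrt n(\zeta_1-\zeta_2).
\]
Lemma \ref{l:exp}, applied to $w$ and to $w'$, gives, uniformly in $L^2$,
\begin{equation}\label{eq:lin}
\frac{T(w)-\delta}h=\beta(w)+b(w)\zeta+o(1),\qquad
\wh b(w)=b(w)+O(h^{1-2\alpha}).
\end{equation}
The law of $\zeta$ is the same in all models. It converges to
$\mathcal N(0,\sigma^2)$, and $\zeta^2$ is uniformly integrable.

Fix $\eta\in(0,1)$ and let $A=Ls/4$. For $\ell>0$, let $w^\ell$ be a mixture of
the uniform densities on $[-l/2,l/2]$, where $l$ has a smooth density supported
in $[\ell,\ell+\eta]$. Then $w^\ell$ is smooth. On the support of $w^\ell_h$, we
have $|\mu_1-\mu_2-\delta|\le L|\wt d|\le Ls|v-v^*|+o(h)$. Also,
$-\int(w^\ell_h)'m^*$ is an average of the quotients
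$[m^*(v^*+hl/2)-m^*(v^*-hl/2)]/(hl)$. Hence
\begin{equation}\label{eq:bb}
|\beta(w^\ell)|\le A(\ell+\eta)+o(1),\qquad|b(w^\ell)|\le M\ell^{\alpha-1}.
\end{equation}
We clip $\wh b(w^\ell)$ so that it satisfies the second bound too. This
preserves \eqref{eq:lin}.

\medskip\noindent
\emph{The combined estimator.} The subscript $*$ will refer to the narrow
kernel $w^\eta$. Let $y_j=\eta(1+\eta)^j$ for $j\ge0$. Cover
$[0,M\eta^{\alpha-1}]$ by $[0,2\eta)$ and finitely many intervals
$(y_j,y_{j+2})$. Let $\pi_*,\pi_0,\pi_1,\dots$ be a continuous partition of unity
subordinate to this cover.

Define $\eps_j>0$ by $\omega(\eps_j)=y_j\eps_j$, and let $\ell_j$ attain the
minimum in \eqref{eq:omega} at $\eps_j$. This definition and the first-order
condition give
\begin{equation}\label{eq:foc}
y_j-M\ell_j^{\alpha-1}=\frac{A\ell_j}{\eps_j},\qquad
\omega(\eps_j)=\frac{2-\alpha}{1-\alpha}A\ell_j\le3A\ell_j .
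\end{equation}
The subscript $j$ will refer to the kernel $w^{\ell_j}$. Put
$k_j=1+3\eta/\ell_j$. Let $\phi_j$ be the minimax rule for the mean of
$\mathcal N(\vartheta,\sigma^2)$ under $|\vartheta|\le k_j\eps_j$. Define
\begin{gather*}
W_j=\frac{T_*-T_j}{h(\wh b_*-\wh b_j)},\qquad
\wh\delta_j=T_*-h\,\wh b_*\,\big(W_j-\phi_j(W_j)\big),\\
\wh\delta=\pi_*(|\wh b_*|)\,T_*+\sum_j\pi_j(|\wh b_*|)\,\wh\delta_j ,
\end{gather*}
where terms with zero weight are omitted. When $\pi_j(|\wh b_*|)>0$,
\eqref{eq:foc} gives $|\wh b_*-\wh b_j|\ge A\ell_j/\eps_j$. So
$|\wh\delta-\delta|/h$ is at most a constant times
$1+|T_*-\delta|/h+\sum_j|T_j-\delta|/h$. By \eqref{eq:lin} and \eqref{eq:bb}, its
square is uniformly integrable along any sequence of models.

\medskip\noindent
\emph{Its risk.} Take any sequence of models in $\mathcal A_n^\alpha(F)$. Pass
to a subsequence along which the finitely many $\beta$'s and $b$'s converge, and
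use the same symbols for their limits. Let
$\zeta_\infty\sim\mathcal N(0,\sigma^2)$. By \eqref{eq:lin} and the continuous
mapping theorem, $(\wh\delta-\delta)/h$ converges in law, and hence in second
moment, to
\[
\pi_*(|b_*|)\,(\beta_*+b_*\zeta_\infty)+\sum_j\pi_j(|b_*|)\,
\Big[\beta_*+b_*\big(\phi_j(\zeta_\infty+\vartheta_j)-\vartheta_j\big)\Big],
\qquad\vartheta_j=\frac{\beta_*-\beta_j}{b_*-b_j}.
\]
If $\pi_*(|b_*|)>0$, the variable $\beta_*+b_*\zeta_\infty$ has $L^2$ norm at most
$2A\eta+2\eta\sigma$. If $\pi_j(|b_*|)>0$, then $y_j\le|b_*|\le(1+\eta)^2y_j$. By
\eqref{eq:bb} and \eqref{eq:foc},
\[
|\vartheta_j|\le\frac{A\ell_j+3A\eta}{A\ell_j/\eps_j}=k_j\eps_j .
\]
With $a_j=\eps_j/\sigma$, the $j$th bracket therefore has $L^2$ norm at most
\[
2A\eta+(1+\eta)^2y_j\sigma\sqrt{\rho(k_ja_j)}
\le2A\eta+(1+\eta)^2\,k_j\,\omega(\eps_j)\frac{\sqrt{\rho(a_j)}}{a_j}.
\]
The factor $\omega(\eps_j)\sqrt{\rho(a_j)}/a_j$ is at most
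$\omega(\sigma)\sqrt{\xi_\alpha}$, by the homogeneity of $\omega$. It is also at
most $3A\ell_j$, by \eqref{eq:foc} and $\rho(a)\le a^2$. As
$k_j=1+3\eta/\ell_j$, the norm is at most
\[
2A\eta+(1+\eta)^2\big(\omega(\sigma)\sqrt{\xi_\alpha}+9A\eta\big).
\]
The weights sum to one, so Minkowski's inequality gives
\[
\limsup_{n\to\infty}\ h^{-1}\sup_{\mathcal A_n^\alpha(F)}
\big\{E(\wh\delta-\delta)^2\big\}^{1/2}
\le\omega(\sigma)\sqrt{\xi_\alpha}+C\eta,
\]
with $C$ independent of $\eta$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
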